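# A Short Analysis of Context Tree Weighting for Parameter-free Online Linear Optimization via a Hyperbolic Integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the main theorem of Ryu, Bhatt, and Kim (2022), which states that context tree weighting yields an efficient parameter-free algorithm for online linear optimization against all tree-structured competitors of bounded depth. The Krichevsky–Trofimov potential is written as an integral of hyperbolic cosines, from which both its single-round inequality in Hilbert space and its Gaussian lower bound are read off. One substitution into the context tree polynomial then gives the wealth guarantee and the fast implementation. The regret bound follows with explicit constants, and without Fenchel duality or the Lambert function. Two constants in the original statements are corrected.

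## 1 INTRODUCTION

This paper concerns online linear optimization (OLO) over a real Hilbert space $V$. At time $t=1,2,\ldots$, a learner commits to $\mathbf w_t\in V$, is shown $\mathbf g_t\in V$ with $\|\mathbf g_t\|\le1$, and earns the reward $\langle\mathbf g_t,\mathbf w_t\rangle$. A *parameter-free* algorithm earns within $\tilde O(1+\|\mathbf u\|\sqrt T)$ of every fixed action $\mathbf u$ over $T$ rounds, without being told $\|\mathbf u\|$. A prominent example is the Krichevsky–Trofimov (KT) coin betting algorithm of Orabona and Pál (2016).

A fixed action is a weak benchmark when the sequence has temporal structure. Ryu, Bhatt, and Kim (2022), hereafter RBK, therefore let the competitor choose its action from the recent symbols of an auxiliary binary sequence, according to an unknown suffix tree of depth at most $D$. They combined KT betting with the context tree weighting (CTW) method of Willems et al. (1995). Their main theorem (Corollary 3.3, with Propositions 3.4–3.6) says three things about the resulting *CTW OLO algorithm*: its wealth dominates the CTW potential, its regret is small against every tree, and it needs only $O(D)$ updates per round.

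We prove all three for the same algorithm, in any Hilbert space and for any auxiliary sequence. The proof assumes nothing beyond calculus and the basic identities of the Beta function. The table compares it with the existing proof, which imports several lemmas from Orabona and Pál (2016).

| Step | Existing proof | This proof |
|---|---|---|
| Single-round bound | Imported convexity and $x\psi''\ge\psi'$, a one-dimensional bound, and an extremal lemma | One chord inequality, justified by the integral (3.1) |
| Growth of the potential | A separate imported estimate | $\cosh y\le e^{y^2/2}$ in the same integral |
| Wealth and $O(D)$ updates | Product and mixture theorems, and three propositions | One substitution into a polynomial |
| Regret | A multivariate Fenchel conjugate, solved and bounded through the Lambert function | Cauchy–Schwarz and $ey\le e^y$ |

Section 2 defines the algorithm, and Section 3 states the results. These include a version of the lower bound of RBK that needs no coding theorem. Two constants printed in RBK are false as stated, and Remarks 3.1 and 3.4 explain the corrections. Related work is discussed in Appendix A, and the complete proofs are in Appendix B.

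**Notation.** We write $\mathbf g^t$ for $\mathbf g_1,\ldots,\mathbf g_t$, $\bar1$ for $-1$, and $\lambda$ for the empty string. The length of a string $s$ is $|s|$, and the number of leaves of a tree $\mathbf T$ is $|\mathbf T|$. The symbol $\tilde O$ suppresses logarithmic factors.

## 2 PRELIMINARIES

We recall the construction of RBK. Given an initial wealth $\mathsf W_0>0$, the *wealth* of the learner after $t$ rounds is
$$\mathsf W_t:=\mathsf W_0+\sum_{i=1}^t\langle\mathbf g_i,\mathbf w_i\rangle .$$

### 2.1 KT Betting over a Hilbert Space

Let $B(a,b):=\int_0^1p^{a-1}(1-p)^{b-1}\,dp$ be the Beta function. It is symmetric, and it satisfies $B(\frac12,\frac12)=\pi$ and $B(a+1,b)=\frac a{a+b}B(a,b)$. For an integer $n\ge0$ and $|x|<n+1$, the *KT potential* is
$$\psi_n(x):=\frac{2^n}{\pi}\,B\Big(\frac{n+1+x}2,\frac{n+1-x}2\Big).$$
It is positive and even, and $\psi_0(0)=1$. The recurrence for $B$ gives
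$$\psi_{n+1}(x\pm1)=\Big(1\pm\frac x{n+1}\Big)\psi_n(x).\tag{2.1}$$
After seeing $n$ vectors with sum $\mathbf G$, the KT strategy has potential $\psi_n(\|\mathbf G\|)$ and places the bet $\mathbf G/(n+1)$.

### 2.2 Tree Side Information

Fix $D\ge0$. An auxiliary symbol $\omega_t\in\{1,\bar1\}$ is disclosed after round $t$, and $\omega_{1-D},\ldots,\omega_0$ are fixed arbitrarily. The nodes of the *context tree* are the binary strings of length at most $D$. Its root is $\lambda$, and a node $s$ with $|s|<D$ has the children $\bar1s$ and $1s$. A node is *active* in round $t$ if it is a suffix of $\omega_{t-D}\cdots\omega_{t-1}$. The active nodes form a path $s_0=\lambda,s_1,\ldots,s_D$.

A *suffix tree* $\mathbf T$ is a full binary subtree that contains the root, and we identify it with its set of leaves. In round $t$ it has exactly one active leaf, denoted $s_t^{\mathbf T}$. The regret against a competitor $\mathbf u[\mathbf T]=(\mathbf u_s)_{s\in\mathbf T}$, where $\mathbf u_s\in V$, is
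$$\mathsf{Reg}(\mathbf u[\mathbf T];\mathbf g^T):=\sum_{t=1}^T\langle\mathbf g_t,\mathbf u_{s_t^{\mathbf T}}-\mathbf w_t\rangle .$$

### 2.3 The CTW OLO Algorithm

Attach a variable $X_s$ to each node, and define polynomials in $X=(X_s)$ by
$$P_s(X):=\begin{cases}\frac12X_s+\frac12P_{\bar1s}(X)P_{1s}(X)&\text{if }|s|<D,\\ X_s&\text{if }|s|=D.\end{cases}\tag{2.2}$$
In particular, $P_s(1,\ldots,1)=1$. To expand $P_\lambda$, one either stops or splits at each node of depth less than $D$ that is reached, and either choice contributes a factor $\frac12$. Hence
$$P_\lambda(X)=\sum_{\mathbf T}w(\mathbf T)\prod_{s\in\mathbf T}X_s,\qquad w(\mathbf T):=2^{-\Gamma_D(\mathbf T)},\tag{2.3}$$
where $\Gamma_D(\mathbf T)$ counts the nodes of $\mathbf T$, internal or not, of depth less than $D$.

Let $n_s(t)$ be the number of rounds $i\le t$ in which $s$ is active, and let $\mathbf G_s(t)$ be the sum of $\mathbf g_i$ over those rounds. Thus $\|\mathbf G_s(t)\|\le n_s(t)$. The KT potential and KT bet of the node $s$ are
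$$X_s(t):=\psi_{n_s(t)}(\|\mathbf G_s(t)\|),\qquad \mathbf v_s(t):=\frac{\mathbf G_s(t-1)}{n_s(t-1)+1}.$$
The *CTW potential* is $\Psi^{\mathsf{CTW}}(\mathbf g^t):=P_\lambda(X(t))$. The CTW OLO algorithm plays $\mathbf w_t:=\mathsf W_{t-1}\mathbf v_t^{\mathsf{CTW}}$, where
$$\mathbf v_t^{\mathsf{CTW}}:=\frac1{\Psi^{\mathsf{CTW}}(\mathbf g^{t-1})}\sum_{\mathbf T}w(\mathbf T)\Big(\prod_{s\in\mathbf T}X_s(t-1)\Big)\mathbf v_{s_t^{\mathbf T}}(t).\tag{2.4}$$

## 3 MAIN RESULTS

We first treat a single node and then the whole context tree.

### 3.1 Two Bounds on the KT Potential via One Integral

All the analytic information we need comes from the representation
$$\psi_n(x)=\frac1\pi\int_{\mathbb R}\frac{e^{xy}}{(\cosh y)^{n+1}}\,dy=\frac1\pi\int_{\mathbb R}\frac{\cosh(xy)}{(\cosh y)^{n+1}}\,dy.\tag{3.1}$$
The numerator $\cosh(xy)$ is convex in $x^2$, which gives part (a) below. The denominator is at most $e^{(n+1)y^2/2}$, which gives part (b).

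**Lemma 3.1.** *Let $n\ge0$ be an integer, and let $\mathbf G,\mathbf g\in V$ satisfy $\|\mathbf G\|\le n$ and $\|\mathbf g\|\le1$.*

*(a) (Single round)*
$$\psi_{n+1}(\|\mathbf G+\mathbf g\|)\le\Big(1+\frac{\langle\mathbf g,\mathbf G\rangle}{n+1}\Big)\psi_n(\|\mathbf G\|).$$

*(b) (Growth) If $n\ge1$, then*
$$\psi_n(\|\mathbf G\|)\ge\frac{e^{\|\mathbf G\|^2/(2n)}}{\sqrt{5(n+1)}}.$$

### 3.2 OLO with Tree Side Information

For a horizon $T$ and a competitor $\mathbf u[\mathbf T]$, put
$$T_s:=n_s(T),\qquad U:=\Big(\sum_{s\in\mathbf T}T_s\|\mathbf u_s\|^2\Big)^{1/2},\qquad K:=\prod_{s\in\mathbf T:\,T_s\ge1}5(T_s+1).$$
The following is the main theorem of RBK, with the logarithmic factors made explicit.

**Theorem 3.2.** *Let $D\ge0$. For every auxiliary sequence and all $\mathbf g_1,\ldots,\mathbf g_T$ of norm at most $1$, the CTW OLO algorithm has the following properties.*

*(a) (Wealth) $\mathsf W_T\ge\mathsf W_0\Psi^{\mathsf{CTW}}(\mathbf g^T)$.*

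*(b) (Regret) For every suffix tree $\mathbf T$ of depth at most $D$ and every $\mathbf u[\mathbf T]$,*
$$\mathsf{Reg}(\mathbf u[\mathbf T];\mathbf g^T)\le\mathsf W_0+U\sqrt{\ln\Big(1+\frac{KU^2}{e^2w(\mathbf T)^2\mathsf W_0^2}\Big)}.\tag{3.2}$$
*In particular, if $D\ge1$, then*
$$\begin{aligned}\mathsf{Reg}(\mathbf u[\mathbf T];\mathbf g^T)&\le\mathsf W_0+U\sqrt{2\,\Gamma_D(\mathbf T)\ln\big(10(T+1)\big)+\ln\big(1+U^2/\mathsf W_0^2\big)}\\&=\mathsf W_0+\tilde O\Bigg(\sqrt{\Big(\ln\frac1{w(\mathbf T)}\Big)\sum_{s\in\mathbf T}T_s\|\mathbf u_s\|^2}\Bigg).\end{aligned}\tag{3.3}$$

*(c) (Complexity) Each round takes $O(D+1)$ scalar operations, vector operations, and evaluations of the KT potential. At most $(D+1)T$ nodes are stored.*

For $D=0$ there is a single tree, of weight $1$. The factor $\ln(1/w(\mathbf T))$ must then be read as $1$, and (3.2) gives $\mathsf W_0+\tilde O(U)$.

**Remark 3.1** (The additive term). RBK print $w(\mathbf T)\mathsf W_0$ where (3.3) has $\mathsf W_0$. When $U\ge\mathsf W_0$, the $\tilde O$ term absorbs the difference, and their form follows from ours. For general competitors the printed term is too small.

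To see this, take $D=1$ and $\omega_t\equiv1$, so that both suffix trees have weight $\frac12$. Let $\mathbf g^4=(\mathbf f,-\mathbf f,\mathbf f,-\mathbf f)$ for a unit vector $\mathbf f$. The bets are $\mathbf 0,\mathbf f/2,\mathbf 0,\mathbf f/4$, so $\mathsf W_4=\frac38\mathsf W_0$. The regret against the zero competitor is then $\frac58\mathsf W_0>\frac12\mathsf W_0$.

**Remark 3.2** (Single and multiple side information). The proofs of (a) and (3.2) use only two features of (2.3): its coefficients are positive and sum to one, and each monomial contains exactly one active variable. They therefore apply unchanged to a mixture $\sum_mw_m\prod_sX_{m,s}$ over arbitrary finite-valued side information sequences. This recovers Theorems 3.1 and 3.2 of RBK, with additive term $\mathsf W_0$. Their bounds in terms of a Fenchel conjugate follow by maximizing the right side of (B.4) over the numbers $\|\mathbf G_s\|$.

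**Remark 3.3** (The normalized implementation). We compute the bet by the recursion (B.3), which is Proposition 3.4 of RBK restricted to the active path. RBK store the ratios $\beta_s=X_s/(P_{\bar1s}P_{1s})$, for which $X_s/(2P_s)=\beta_s/(\beta_s+1)$. Dividing (B.3) by $P_{s_d}(X(t-1))$ gives their Proposition 3.5. Evaluating (2.2) at $X(t)$ and dividing by the same number gives their Proposition 3.6.

### 3.3 A Matching Lower Bound

RBK show near optimality by exhibiting, for each algorithm, a sequence and a competitor with large regret (their Theorem C.7). They use the coding lower bound of Rissanen (1996). A constant sequence is enough for this purpose.

**Proposition 3.3.** *Let $V\ne\{\mathbf 0\}$, and fix a suffix tree $\mathbf T$ with $k$ leaves. Suppose that a deterministic algorithm has regret at most $\mathsf W_0$ against the zero competitor on every sequence of length at most $T$. Then some $\mathbf g^T$ and $\mathbf u[\mathbf T]$ with $U>0$ satisfy*
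$$\mathsf{Reg}(\mathbf u[\mathbf T];\mathbf g^T)\ge\mathsf W_0+\frac{1-o(1)}{\sqrt{2\ln2}}\;U\sqrt{\ln\Big(1+\frac{(T/k)^kU^2}{\mathsf W_0^2}\Big)},$$
*where $o(1)$ depends only on $k$ and $T$ and vanishes as $T\to\infty$.*

**Remark 3.4** (The leading constant). RBK print the leading constant $1$. The wealth estimate $\exp((\ln2)x^2/T_s)$ in their proof corresponds instead to $1/\sqrt{2\ln2}$, as above. The constant $1$ is in fact impossible. For $D=0$ and $T\ge3$ we have $K/e^2<T$, so (3.2) lies strictly below the printed lower bound whenever $U>0$. If $U=0$, the regret is $\mathsf W_0-\mathsf W_T<\mathsf W_0$.

Like the statement of RBK, Proposition 3.3 concerns some competitor and does not prescribe its norm.

## 4 CONCLUDING REMARKS

The simplification comes mainly from two choices of variable. In the log-odds parametrization (3.1), the shape and the growth of the KT potential are visible in a single formula. Treating the node potentials as indeterminates makes the CTW potential an affine function along the active path, and its linear part is the bet up to normalization. The same identity thus proves the wealth bound and computes the action.

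## A RELATED WORK

The algorithm and its guarantees are due to RBK, and our contribution is the proof. Both inequalities of Lemma 3.1, the second with a different prefactor, are due to Orabona and Pál (2016), as is the induction on wealth. Orabona (2019) gives a textbook treatment of coin betting.

The individual tools also have precedents. Formula (3.1) is a classical Beta integral (Olver et al., 2010, §5.12), and it is the mixture of Krichevsky and Trofimov (1981) after a change of variable. Orabona (2026) uses the mixture viewpoint for shifted KT potentials. McMahan and Orabona (2014) showed that the worst $\mathbf g$ is parallel to $\mathbf G$ under a second-derivative condition, and noted that convex functions of $x^2$ satisfy it. We read this convexity off (3.1) and use it directly, through a chord argument in the manner of Hoeffding (1963). The hyperbolic cosine of a norm is familiar from the martingale inequalities of Pinelis (1994). We have not seen (3.1) used to prove Lemma 3.1.

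The expansion (2.3) is due to Willems et al. (1995). Computing a weighted prediction along one path goes back to that work and to Helmbold and Schapire (1997), and the ratios $\beta_s$ come from Willems et al. (2006). Reading posterior averages off a multilinear polynomial is a known device in probabilistic inference (Darwiche, 2003).

Two other approaches reach related conclusions. RBK report an anonymous reader's proposal to run a parameter-free learner at every node as a specialist (Freund et al., 1997) and to add the active outputs (Cutkosky, 2019). That reduction is short, but it concerns a different algorithm, takes the analysis of the base learner as given, and does not provide Theorem 3.2(a). Grand-Clément et al. (2026) recover the KT algorithm as follow-the-regularized-leader on a cone, which gives another analysis of its regret against static competitors. We know of no earlier proof of the theorem for the CTW OLO algorithm other than that of RBK.

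## B DEFERRED TECHNICAL MATERIALS

### B.1 Proof of Lemma 3.1

Substitute $p=e^y/(2\cosh y)$ in the Beta integral. Then $1-p=e^{-y}/(2\cosh y)$ and $dp=2p(1-p)\,dy$, so
$$B(a,b)=2\int_{\mathbb R}\frac{e^{(a-b)y}}{(2\cosh y)^{a+b}}\,dy.$$
Taking $a+b=n+1$ and $a-b=x$ gives the first equality of (3.1). Averaging over $y\mapsto-y$ gives the second. From now on, let $x:=\|\mathbf G\|$.

**(a)** The function $q\mapsto\cosh(y\sqrt q)$ is a power series in $q$ with nonnegative coefficients. By (3.1), $q\mapsto\psi_{n+1}(\sqrt q)$ is therefore nondecreasing and convex on $[0,(n+1)^2]$. Write $\langle\mathbf g,\mathbf G\rangle=\theta x$ with $|\theta|\le1$. Then
$$\|\mathbf G+\mathbf g\|^2\le x^2+2\theta x+1=\frac{1+\theta}2(x+1)^2+\frac{1-\theta}2(x-1)^2.$$
Applying that function, and using evenness and (2.1), we obtain
$$\psi_{n+1}(\|\mathbf G+\mathbf g\|)\le\frac{1+\theta}2\psi_{n+1}(x+1)+\frac{1-\theta}2\psi_{n+1}(x-1)=\Big(1+\frac{\theta x}{n+1}\Big)\psi_n(x).$$

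**(b)** Since $\cosh y\le e^{y^2/2}$, formula (3.1) gives
$$\psi_n(x)\ge\frac1\pi\int_{\mathbb R}e^{xy-(n+1)y^2/2}\,dy=\sqrt{\frac2{\pi(n+1)}}\;\exp\Big(\frac{x^2}{2(n+1)}\Big).$$
As $x\le n$, the last exponent is at least $\frac{x^2}{2n}-\frac12$. The claim follows from $e\pi/2<5$. ∎

### B.2 Proof of Theorem 3.2

We prove (a) and (c) from one identity and then deduce (b).

Fix a round $t$, and abbreviate $X=X(t-1)$ and $\mathbf v_s=\mathbf v_s(t)$. For $\mathbf g\in V$, define
$$X_s^{\mathbf g}:=\begin{cases}(1+\langle\mathbf g,\mathbf v_s\rangle)X_s&\text{if $s$ is active in round $t$},\\X_s&\text{otherwise.}\end{cases}$$
Each monomial of (2.3) contains exactly one active variable. By the definition (2.4) of the bet,
$$P_\lambda(X^{\mathbf g})=\big(1+\langle\mathbf g,\mathbf v_t^{\mathsf{CTW}}\rangle\big)P_\lambda(X)\qquad\text{for all }\mathbf g\in V.\tag{B.1}$$

**(a) Wealth.** Lemma 3.1(a) gives $0<X_s(t)\le X_s^{\mathbf g_t}$ at the active nodes, and $X_s(t)=X_s^{\mathbf g_t}>0$ at the others. Since $P_\lambda$ has positive coefficients, (B.1) yields
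$$0<\Psi^{\mathsf{CTW}}(\mathbf g^t)\le\big(1+\langle\mathbf g_t,\mathbf v_t^{\mathsf{CTW}}\rangle\big)\Psi^{\mathsf{CTW}}(\mathbf g^{t-1}).\tag{B.2}$$
In round $t$ the wealth is multiplied by exactly the factor $1+\langle\mathbf g_t,\mathbf v_t^{\mathsf{CTW}}\rangle$, which is positive by (B.2). The potential starts at $P_\lambda(1,\ldots,1)=1$, so (a) follows by induction.

**(c) Complexity.** For $d<D$, let $s'_{d+1}$ be the inactive child of the active node $s_d$. Define vectors $\mathbf r_D,\ldots,\mathbf r_0$ by
$$\mathbf r_D:=X_{s_D}\mathbf v_{s_D},\qquad\mathbf r_d:=\tfrac12X_{s_d}\mathbf v_{s_d}+\tfrac12P_{s'_{d+1}}(X)\,\mathbf r_{d+1}.\tag{B.3}$$
The polynomial $P_{s'_{d+1}}$ contains no active variable. Downward induction in (2.2) therefore gives
$$P_{s_d}(X^{\mathbf g})=P_{s_d}(X)+\langle\mathbf g,\mathbf r_d\rangle .$$
Comparing the case $d=0$ with (B.1) shows that $\mathbf v_t^{\mathsf{CTW}}=\mathbf r_0/P_\lambda(X)$.

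Store $(n_s,\mathbf G_s,X_s,P_s)$ at each node that has been active so far. Every other node has the values $(0,\mathbf 0,1,1)$. The bet is then computed from (B.3) in one pass along the active path. When $\mathbf g_t$ arrives, only the $D+1$ active records change, and a second pass from $s_D$ to $s_0$ updates them using (2.2). This proves (c).

**(b) Regret.** Write $\mathbf G_s=\mathbf G_s(T)$. A leaf with $T_s=0$ has $\mathbf G_s=\mathbf 0$ and $X_s(T)=1$, so we let sums and products run over the leaves of $\mathbf T$ with $T_s\ge1$. The regret equals $\mathsf W_0+\sum_s\langle\mathbf G_s,\mathbf u_s\rangle-\mathsf W_T$. Apply (a) and keep only the term of (2.3) that belongs to $\mathbf T$:
$$\mathsf{Reg}(\mathbf u[\mathbf T];\mathbf g^T)\le\mathsf W_0+\sum_s\|\mathbf G_s\|\|\mathbf u_s\|-w(\mathbf T)\mathsf W_0\prod_s\psi_{T_s}(\|\mathbf G_s\|).\tag{B.4}$$
Set
$$z:=\Big(\sum_s\frac{\|\mathbf G_s\|^2}{T_s}\Big)^{1/2},\qquad c:=\frac{w(\mathbf T)\mathsf W_0}{\sqrt K},\qquad\ell:=\sqrt{\ln\Big(1+\frac{U^2}{e^2c^2}\Big)}.$$
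By Cauchy–Schwarz and Lemma 3.1(b), the right side of (B.4) is at most $\mathsf W_0+Uz-ce^{z^2/2}$. The right side of (3.2) is $\mathsf W_0+U\ell$, so it suffices to show that
$$U(z-\ell)\le ce^{z^2/2}.$$
This is clear if $z\le\ell$. Otherwise, $e^q-1\le qe^q$ gives $U=ec\sqrt{e^{\ell^2}-1}\le ec\,\ell\,e^{\ell^2/2}$. Using $ey\le e^y$ with $y=\ell(z-\ell)$, we get
$$U(z-\ell)\le c\,e^{\ell^2/2+\ell(z-\ell)}=c\,e^{z^2/2-(z-\ell)^2/2}\le ce^{z^2/2}.$$
This proves (3.2).

Finally, let $D\ge1$. The count $\Gamma_D(\mathbf T)=\log_2(1/w(\mathbf T))$ includes the root and all $|\mathbf T|-1$ internal nodes, so $\Gamma_D(\mathbf T)\ge\max\{1,|\mathbf T|-1\}\ge|\mathbf T|/2$. Hence
$$\frac K{w(\mathbf T)^2}\le M:=\big(10(T+1)\big)^{2\Gamma_D(\mathbf T)}.$$
Since $\ln(1+Mq)\le\ln M+\ln(1+q)$ for $q\ge0$, the bound (3.2) implies (3.3). ∎

### B.3 Proof of Proposition 3.3

The hypothesis says that the wealth is nonnegative up to time $T$ on every sequence. Let $\mathbf g_t=\mathbf f$ for all $t$, where $\mathbf f$ is a unit vector. The action $\mathbf w_t$ is chosen before $\mathbf g_t$, which could have been $-\mathbf f$. Hence $\langle\mathbf f,\mathbf w_t\rangle\le\mathsf W_{t-1}$, and so $\mathsf W_T\le2^T\mathsf W_0$.

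Take $\mathbf u_s=2^T\mathsf W_0\mathbf f$ at every leaf. Then $U=2^T\sqrt T\,\mathsf W_0$, and
$$\mathsf{Reg}(\mathbf u[\mathbf T];\mathbf g^T)\ge\mathsf W_0+(T-1)2^T\mathsf W_0=\mathsf W_0+\Big(1-\frac1T\Big)U\sqrt T.$$
For fixed $k$, we have $\ln\big(1+(T/k)^kU^2/\mathsf W_0^2\big)=2T\ln2+O(\ln T)$, which gives the claim. ∎
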